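# When Can a Translation-Invariant Sensor Stabilize a Hyperbolic Linear System? Noise Thresholds and an Arithmetic Test for Phase Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor can deliver information quickly and still confuse states that lie far apart. This paper studies when such ambiguity prevents feedback stabilization. The plant is linear, stabilizable and unstable, with no poles on the unit circle. The measurement is $g(x_t)$ plus Gaussian noise of level $\sigma$, where $g$ is Lipschitz and $\|g(x)-g(x')\|$ depends only on $x-x'$. We attach to the plant and sensor a deterministic function $\Psi$, a nonlinear Gramian.

Without process noise, we find the exact critical noise level for keeping the state bounded in probability, in terms of Gaussian widths of the sublevel sets of $\Psi$. For bounded initial states, we locate the mean-square critical level within a factor of two. For band-limited sensors and Gaussian process noise proportional to $\sigma$, boundedness in probability is achievable at small $\sigma$ if and only if $e^{-s\Psi}$ is integrable for some $s$.

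A counting theorem turns this criterion into a complete test for phase measurements with rational system and sensor matrices: the plant must be detectable, and no unstable pole may be an algebraic integer. Thus a scalar plant with pole $100.5$ can be kept bounded in probability from one phase at small noise, while a plant with pole $2$ cannot at any noise level. As a by-product, if $a>1$ is algebraic and neither Pisot nor Salem, every Bernoulli convolution with ratio $1/a$ has a convolution power with a continuous density.

## I. Introduction

A controller can cancel an unstable mode only if it knows where that mode is. Many precise sensors report position only up to an ambiguity. A carrier phase, for example, gives a range to a small fraction of a wavelength but does not count whole wavelengths. The motion of the plant may reveal the missing integer, or it may hide it forever. We ask which of these happens, and how much noise can be tolerated.

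When an encoder can be designed, data-rate theorems compare the channel rate with the expansion rate $R_{\exp}$ of the plant [2], [3], and anytime capacity governs moments over noisy channels [4]. Li *et al.* [1] posed the corresponding problem for a prescribed sensor. They proved that mean-square stabilization requires a directed information rate of at least $R_{\exp}$. For noiseless dynamics and regular posterior covariances, they proved that a rate above $R_{\exp}$ plus a non-Gaussianity term is sufficient.

These conditions leave smooth sensors in Gaussian noise undecided. Without process noise, their information rate from a bounded initial state never exceeds $R_{\exp}$. With process noise, it can exceed $R_{\exp}$ by any margin while stabilization is impossible (Remark 1).

Existing thresholds in related problems concern tree models in which distinct trajectories produce orthogonal signals [5]–[7], so ambiguity is absent. Lalley [8] showed that pairs of orbits that approach each other in both time directions obstruct the denoising of chaotic systems in Gaussian noise. For a scalar plant and one phase, our Gramian is a sum familiar from Bernoulli convolutions [9]. Erdős and Salem identified the role of Pisot and Salem numbers there [10]. The estimates of Kershner [11] and Bufetov and Solomyak [12] give $\Psi(d)\ge c\log\log|d|$ for classes of other algebraic poles. That pointwise bound is far too weak to make $e^{-s\Psi}$ integrable.

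There are thus two questions. What quantity determines the tolerable noise? And can one tell from the system matrices whether any noise is tolerable? Under the assumptions of Section II, the contributions are as follows.

- Without process noise, the critical noise level for boundedness in probability is exactly
$$\sigma_c=\frac1{2\omega},$$
where $\omega$ is the asymptotic slope of a Gaussian width determined by $\Psi$. The critical level for each moment is found within a factor of two.
- For band-limited sensors with process noise, we give necessary and sufficient conditions for stabilization at small noise. They are integrability of some $e^{-s\Psi}$ for boundedness in probability, and at least logarithmic growth of $\Psi$ for moments.
- We prove integrability whenever diverging trajectories differ by a fixed amount of signal energy in every window $[j,Mj]$ after they separate. This counting theorem replaces a doubly exponential volume bound by an exponential one.
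- For phase sensing with rational matrices, stabilization in probability at small noise is possible exactly when the plant is detectable and no unstable pole is an algebraic integer. For any real detectable plant, adding a second carrier with almost any frequency ratio gives mean-square stabilization at small noise.

Section II gives the model. Sections III and IV prove the necessary and the sufficient conditions. Section V treats phase sensing, and Section VI concludes.

*Notations:* Logarithms are natural, and $y^t=(y_0,\dots,y_t)$. The letter $c$ denotes positive constants that may change between occurrences. The Euclidean distance from $r$ to the integer lattice is $\operatorname{dist}(r)$. A real algebraic integer $a>1$ is *Pisot* if its other conjugates lie in the open unit disc. It is *Salem* if they lie in the closed disc and one lies on the circle.

## II. System Model and Preliminaries

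### A. System Dynamics and Observations

Consider
$$x_{t+1}=Ax_t+Bu_t+\sigma Gw_t,\qquad y_t=g(x_t)+\sigma v_t, \tag{1}$$
with $x_t\in\mathbb R^n$ and $\sigma>0$. The $w_t$ are standard Gaussian vectors, and the $v_t$ are standard white noises on the real Hilbert space in which $g$ takes values. They are independent of each other and of $x_0$. The input $u_t$ is a function of $y^t$. The case $G=0$ is the noiseless plant of [1].

**Assumption 1.** The pair $(A,B)$ is stabilizable. The matrix $A$ has an eigenvalue outside the unit circle and none on it. The initial state has a density. In statements about moments, it is also bounded.

**Assumption 2.** The map $g$ is Lipschitz, and $\|g(x)-g(x')\|^2=\psi(x-x')$ for some function $\psi$.

Both assumptions hold throughout. By Schoenberg's theorem and the Lévy–Khintchine formula (see [13] for the scalar case), we may apply an isometry and take
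$$g(x)=\big(Hx,\ f\mapsto e^{2\pi i f^Tx}-1\big), \tag{2}$$
where $H$ is a matrix, the second component lies in $L^2(\mu)$, and $\int|f|^2d\mu<\infty$. This class includes linear sensors, phase sensors, and shifted pulses or images with power spectrum $\mu$. The sensor is *band-limited* if $\mu$ has bounded support.

Let $U_m$ be the orthogonal map that multiplies the second component by $e^{2\pi if^Tm}$. Then
$$g(x+m)=U_mg(x)+g(m). \tag{3}$$

### B. Canonical Decomposition and the Nonlinear Gramian

Let $\mathcal U$ be the unstable subspace, of dimension $n_u$. Let $A_u,A_s$ be the restrictions of $A$ to the unstable and stable subspaces, with projections $\Pi_u,\Pi_s$. Choose an inner product for which these subspaces are orthogonal and $\varrho:=\|A_u^{-1}\|<1$. The expansion rate is $R_{\exp}=\log|\det A_u|$.

For $d\in\mathcal U$, define
$$\Psi(d)=\sum_{k\ge1}\psi(A_u^{-k}d),\qquad W(d)=\sum_{k\ge1}\langle g(A_u^{-k}d),v_k\rangle .$$
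Write $\Psi_N,W_N$ for the sums over $k\le N$. The value $\Psi(d)$ is the total past signal energy separating two trajectories that now differ by $d$.

The function $\sqrt\Psi$ is subadditive, and $\Psi(d)\le L^2|d|^2$ for some $L>0$. The field $W$ is continuous, centered and Gaussian, with $W(0)=0$ and $\mathbb E(W(d)-W(d'))^2=\Psi(d-d')$. Put
$$\Omega(E)=\mathbb E\sup_{\Psi(d)\le E}W(d).$$
Our conditions use three constants:
$$\omega=\limsup_{E\to\infty}\frac{\Omega(E)}E,\qquad \kappa=\inf\Big\{s>0:\int_{\mathcal U}e^{-s\Psi}<\infty\Big\},\qquad \delta=\liminf_{|d|\to\infty}\frac{\Psi(d)}{\log|d|}.$$
We set $\omega=\infty$ if $\Psi$ does not tend to infinity, and $\inf\varnothing=\infty$. None of these constants depends on $\sigma$, $G$ or the controller.

Let $\mathcal S=\{d\in\mathcal U:1\le|d|\le\|A_u\|\}$. Every large $d$ equals $A_u^Td_0$ with $d_0\in\mathcal S$ and $T$ comparable to $\log|d|$. Then
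$$\Psi(d)=\sum_{t=0}^{T-1}\psi(A_u^td_0)+O(1). \tag{4}$$

We use two standard facts [14].

- *Gaussian concentration.* A $b$-Lipschitz function $F$ of standard Gaussian variables satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2b^2/2}$ for all real $\lambda$.
- *Talagrand's comparison theorem.* Suppose a centered separable field $X$ satisfies $\mathbb Ee^{\lambda(X(d)-X(d'))}\le e^{\lambda^2\Psi(d-d')/2}$ for all $\lambda,d,d'$. Then, on any index set, $\mathbb E\sup X$ is at most a universal constant times $\mathbb E\sup W$.

### C. Definitions of Stabilizability

**Definition 1.** The system is *stabilizable in probability* if some controller achieves $\lim_{r\to\infty}\sup_t\mathbb P(|x_t|>r)=0$. For $\eta>0$, it is *stabilizable in the $\eta$th moment* if some controller achieves $\sup_t\mathbb E|x_t|^\eta<\infty$. A property holds *at small noise* if it holds for all sufficiently small $\sigma>0$.

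**Lemma 1 (Separation).** The system is stabilizable in either sense if and only if the uncontrolled system has an estimator $\hat x_t(y^{t-1})$ whose error is bounded in the same sense.

*Proof.* Write $x_t=x_t^\circ+m_t$, where $m_t$ is the response to the inputs. By (3),
$$y_t^\circ:=U_{m_t}^{-1}(y_t-g(m_t))=g(x_t^\circ)+\sigma U_{m_t}^{-1}v_t .$$
Since $m_t$ is determined by $y^{t-1}$, the pair $(x^\circ,y^\circ)$ has the uncontrolled law, and $y^t$ and $(y^\circ)^t$ determine each other. A stabilizing controller therefore supplies the estimator $-m_t$.

Conversely, choose $K$ so that $A+BK$ is Schur and is nilpotent on the reachable subspace. Set $u_t=K(\hat x_t^\circ+m_t)$ and $e_t=x_t^\circ-\hat x_t^\circ$. Then
$$x_{t+1}=(A+BK)x_t-BKe_t+\sigma Gw_t .$$
Only the last $n$ errors affect $x_t$, so either kind of boundedness passes to the state. ∎

## III. Necessary Conditions

This section shows that a stabilizing controller forces a limiting likelihood field to be integrable. Translation invariance then forces the field to be bounded, which gives the sharp constant.

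**Theorem 1 (Necessity).** Let $G$ be arbitrary. If the system is stabilizable in probability, then
$$2\omega\sigma\le1\qquad\text{and}\qquad 2\kappa\sigma^2\le1 .$$
If it is stabilizable in the $\eta$th moment, then also $8\eta\sigma^2\le\delta$.

*Proof.* By Lemma 1, we may consider estimation with $u=0$. Reveal $\Pi_sx_0$ and all the process noise to the estimator.

*Step 1: the likelihood is integrable.* Let $p_0$ be the density of $x_0$. As a function of the offset $d$ from the true value, the posterior density of $\Pi_ux_N$ is proportional to $\ell_N(d)\rho_N(d)$, where
$$\ell_N=\exp\Big(\frac{W_N}\sigma-\frac{\Psi_N}{2\sigma^2}\Big),\qquad \rho_N(d)=\frac{p_0(x_0+A_u^{-N}d)}{p_0(x_0)} .$$
Here (3) is used to build $W_N$ from the noises $U_{x_t}^{-1}v_t$ in reverse order. These noises are independent of the state path.

Choose $r$ so that the error exceeds $r$ with probability at most $\epsilon$, for every $N$. By Markov's inequality, with probability at least $1-3\epsilon$ the posterior gives mass at least $1/2$ to $\{|d|\le2r\}$. On this event, for every $R$,
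$$\int_{|d|\le R}\ell_N\rho_N\le2\int_{|d|\le2r}\ell_N\rho_N .$$
We have $\mathbb E\ell_N(d)=1$. By continuity of translation in $L^1$, $\mathbb E|\rho_N(d)-1|\to0$ locally uniformly. The two integrals therefore converge jointly in law to those of
$$\ell=\exp\big(W/\sigma-\Psi/(2\sigma^2)\big).$$
Letting $N\to\infty$, then $R\to\infty$, then $\epsilon\to0$ gives $Z:=\int\ell<\infty$ almost surely.

Choose $z$ with $\mathbb P(Z\le z)\ge3/4$. Since $\mathbb P(W(d)\ge0)\ge1/2$,
$$z\ge\int\mathbb E\big[\ell(d)\mathbf 1_{Z\le z}\big]\,\mathrm dd\ge\frac14\int e^{-\Psi/(2\sigma^2)} .$$
Hence $2\kappa\sigma^2\le1$.

*Step 2: the likelihood is bounded.* This implication is known for spectral functions of max-stable processes [15]; we give a direct proof. Tilting the probability by $\ell(h)$ adds the mean $[\Psi(d)+\Psi(h)-\Psi(d-h)]/(2\sigma)$ to $W(d)$. Under this tilt, $\ell(\cdot+h)/\ell(h)$ has the original law of $\ell$. Consequently
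$$\mathbb EF(\ell(\cdot+h))=\mathbb EF(\ell)$$
for every nonnegative functional $F$ that is homogeneous of degree one.

Let $S(h)=\sup_{|d-h|\le1}\ell(d)$. Apply the identity to $S(h)\ell(0)/Z$, with shift $-h$, and integrate over $h$:
$$\mathbb E\frac{\int S}{Z}=\int\mathbb E\frac{S(0)\ell(-h)}Z\,\mathrm dh=\mathbb ES(0)<\infty .$$
Finiteness follows from Gaussian concentration. Thus $\int S<\infty$, and so $\ell(d)\to0$ as $|d|\to\infty$, almost surely. In particular, $\Psi(d)\to\infty$.

Choose $z$ with $\mathbb P(\sup\ell\le z)>1/2$. A median of $\sup_{\Psi\le E}W$ is then at most $E/(2\sigma)+\sigma\log z$. By concentration, the mean differs from it by $O(\sqrt E)$. Hence $\omega\le1/(2\sigma)$.

*Step 3: moments.* We use the two-point argument of Ziv and Zakai [16]. Fix $d$ and compare the initial states $x_0$ and $x_0+A_u^{-N}d$. The mean observations are at squared distance $\Psi_N(d)$, and the two priors merge in total variation. With $\bar\Phi$ the standard Gaussian tail, the error $e_N$ therefore satisfies
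$$\liminf_N\mathbb P\big(|e_N|\ge|d|/2\big)\ge\bar\Phi\big(\sqrt{\Psi(d)}/(2\sigma)\big).$$
A bounded $\eta$th moment makes the right side $O(|d|^{-\eta})$. Since $\log\bar\Phi(u)\sim-u^2/2$, we get $\delta\ge8\eta\sigma^2$. ∎

## IV. Sufficient Conditions

We first show that penalized least squares attains the bound of Theorem 1 when $G=0$. We then compare $\omega$ with $\kappa$ and give a test for their finiteness.

### A. Sufficiency Results

**Theorem 2 (Sufficiency).**

(a) Let $G=0$. The system is stabilizable in probability if $1/\sigma>2\omega$, and in the $\eta$th moment if $1/\sigma>2\omega+\sqrt{8\eta/\delta}$.

(b) Let $G$ be arbitrary and the sensor band-limited. If $\omega<\infty$, the system is stabilizable in probability at small noise. If also $\delta>0$, then for each $\eta$ it is stabilizable in the $\eta$th moment at small noise.

*Proof.* Take $u=0$, by Lemma 1. The analysis of least squares through localized Gaussian widths is standard; see, for example, [17].

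*Step 1: moving the process noise into the measurements.* Extend $w$ to negative times and define the stationary process
$$\xi_t=\sigma\sum_{k<t}A_s^{t-1-k}\Pi_sGw_k-\sigma\sum_{k\ge t}A_u^{t-1-k}\Pi_uGw_k .$$
Then $x_t=A_u^t\theta+A_s^t\theta'+\xi_t$, where $\theta,\theta'$ are the unstable and stable parts of $x_0-\xi_0$. The map $w\mapsto\xi$ has $\ell^2$ operator norm $O(\sigma)$.

Put $\bar g(x)=\mathbb Eg(x+\xi_0)$ and $\tilde g=\bar g-\bar g(0)$. If $\xi_0$ has covariance $\sigma^2\Gamma$, then $\tilde g$ is (2) with its second component multiplied by $e^{-2\pi^2\sigma^2f^T\Gamma f}$. Hence
$$\alpha\,\psi(h-h')\le\|\tilde g(h)-\tilde g(h')\|^2\le\psi(h-h'), \tag{5}$$
with $\alpha=1$ in (a), and with $\alpha=1/2$ for small $\sigma$ in (b).

*Step 2: the estimator.* Let $\hat\theta$ be a measurable minimizer over $\zeta\in\mathcal U$ of
$$\sum_{t<N}\Big(\|\bar g(A_u^t\zeta)\|^2-2\langle y_t,\bar g(A_u^t\zeta)\rangle\Big)+2L^2|\zeta|^2 .$$
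A minimizer exists because the criterion is continuous and its inner-product term is almost surely $o(|\zeta|^2)$. Set $\hat x_N=A_u^N\hat\theta$ and $\hat d=A_u^N(\hat\theta-\theta)$. The error is $-\hat d+A_s^N\theta'+\xi_N$, so it suffices to bound $\hat d$.

By (3),
$$y_t-\bar g(A_u^t\theta)=U_{A_u^t\theta}(\nu_t+r_t),\qquad \nu_t=g(\xi_t)-\bar g(0)+\sigma v_t'.$$
Here the $v_t'$ are standard noises independent of $(x_0,w)$, and $\sum\|r_t\|^2\le c|\theta'|^2$. Define
$$X_N(d)=\sum_{t<N}\langle\tilde g(A_u^{t-N}d),\nu_t\rangle .$$
Comparing the criterion at $\hat\theta$ and at $\theta$ gives
$$\alpha\Psi_N(\hat d)\le2X_N(\hat d)+c|\theta'|\Psi(\hat d)^{1/2}+2L^2\big(|\theta|^2-|\hat\theta|^2\big).$$
Moreover,
$$\Psi(\hat d)-\Psi_N(\hat d)=\Psi(\hat\theta-\theta)\le2L^2\big(|\theta|^2+|\hat\theta|^2\big).$$
Therefore, for every $\epsilon>0$,
$$(\alpha-\epsilon)\Psi(\hat d)\le2X_N(\hat d)+c_\epsilon|x_0-\xi_0|^2. \tag{6}$$

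*Step 3: the tail.* There is a constant $b$, independent of $N$ and $\sigma$, such that for $u>0$,
$$\mathbb P\Big(\sup_{\Psi\le E}X_N>b\sigma(\Omega(E)+u)\Big)\le e^{-u^2/(2E)} . \tag{7}$$
In (a) we can take $b=1$. Indeed, $X_N$ has the law of $\sigma W_N$, Jensen's inequality gives $\mathbb E\sup W_N\le\mathbb E\sup W$, and concentration applies.

In (b), (5) shows that $X_N(d)-X_N(d')$ is a centered function of $(w,v')$ with Lipschitz constant $c\sigma\sqrt{\Psi(d-d')}$. Talagrand's theorem bounds the mean of the supremum by $c\sigma\Omega(E)$. The supremum is $c\sigma\sqrt E$-Lipschitz, so (7) follows.

Suppose $\Delta:=(\alpha-2\epsilon)/(2b\sigma)-\omega>0$, and fix $0<\lambda<\Delta^2/2$. If $E-1<\Psi(\hat d)\le E$ and $c_\epsilon|x_0-\xi_0|^2\le\epsilon E$, then (6) forces
$$2\sup_{\Psi\le E}X_N\ge(\alpha-2\epsilon)E-1 .$$
By (7), this has probability at most $e^{-\lambda E}$ for large $E$. Summing over unit intervals gives, uniformly in $N$,
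$$\mathbb P(\Psi(\hat d)>E)\le ce^{-\lambda E}+\mathbb P\big(c_\epsilon|x_0-\xi_0|^2>\epsilon E\big). \tag{8}$$
Since $\Psi$ tends to infinity, $\hat d$ is bounded in probability.

For moments, note that $|d|^\eta\le ce^{\lambda'\Psi(d)}$ whenever $\lambda'>\eta/\delta$. In (a), take $\epsilon$ small. The two hypotheses give $\Delta>0$ and $\Delta^2/2>\eta/\delta$, respectively. When $x_0$ is bounded, the last term of (8) vanishes for large $E$.

In (b), take $\epsilon=1/8$. Then $\Delta\to\infty$ as $\sigma\to0$. When $x_0$ is bounded, the last term of (8) decays exponentially in $E$ at a rate of order $\sigma^{-2}$. ∎

**Corollary 1 (Critical noise level).** Let $G=0$. Stabilization in probability is possible for $\sigma<1/(2\omega)$ and impossible for $\sigma>1/(2\omega)$. The supremum $\sigma_\eta$ of the noise levels permitting $\eta$th-moment stabilization, taken as zero if there are none, satisfies
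$$\max\big\{2\omega,\sqrt{8\eta/\delta}\big\}\le\frac1{\sigma_\eta}\le2\omega+\sqrt{8\eta/\delta}.$$

### B. An Integral Criterion

**Proposition 1.** We have $\sqrt{\kappa/2}\le\omega\le\sqrt{2\kappa}$ and $\kappa\le n_u/\delta$. If $\kappa<\infty$, then
$$\liminf_{|d|\to\infty}\frac{\Psi(d)}{\log\log|d|}>0. \tag{9}$$

*Proof.* By Theorems 1 and 2(a), $2\kappa\sigma^2\le1$ for every $\sigma<1/(2\omega)$. Hence $\kappa\le2\omega^2$. The bound $\kappa\le n_u/\delta$ follows by integration.

Let $s>\kappa$, so that $\operatorname{vol}\{\Psi\le E\}\le ce^{sE}$. A unit lattice cube meeting $\{\Psi\le E\}$ lies in $\{\sqrt\Psi\le\sqrt E+c\}$. The number $N(E)$ of such cubes therefore satisfies $\log N(E)\le sE+O(\sqrt E)$. In particular, $\Psi$ tends to infinity.

Pick a point of $\{\Psi\le E\}$ in each cube. The expected maximum of $W$ over these points is at most $\sqrt{2E\log N(E)}$. The oscillations of $W$ on the cubes have a common sub-Gaussian law, so their maximum has mean $O(\sqrt E)$. Hence $\omega\le\sqrt{2s}$.

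Finally, the points $A_u^{-k}d$ all lie in $\{\Psi\le\Psi(d)\}$, and they meet at least $c\log|d|$ cubes. Thus $c\log|d|\le N(\Psi(d))$, which gives (9). ∎

**Corollary 2 (When a finite signal-to-noise ratio suffices).** Suppose $G=0$ or the sensor is band-limited. The system is stabilizable in probability at small noise if and only if $\kappa<\infty$. For each $\eta$, it is stabilizable in the $\eta$th moment at small noise if and only if $\delta>0$. When a condition fails, the corresponding stabilization is impossible at every $\sigma>0$.

For a linear sensor, $\Psi$ is quadratic and both conditions reduce to detectability. If instead $\psi$ has a finite positive limit $\psi_\infty$ at infinity in $\mathcal U$, then (4) gives $\kappa=R_{\exp}/\psi_\infty$. The expansion rate thus reappears for sensors without distant ambiguities.

### C. A Window Condition

By (4) and (9), separated trajectories must on average differ by a fixed energy in each geometric time window. The next theorem shows that it is enough to have this in every such window.

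**Theorem 3 (Counting theorem).** Suppose there are $c_0>0$ and an integer $M\ge2$ such that
$$\sum_{t=j}^{Mj}\psi(A_u^td)\ge c_0\qquad\text{for all }d\in\mathcal S,\ j\ge1. \tag{10}$$
Then $\operatorname{vol}\{\Psi\le E\}\le e^{O(E)}$ for $E\ge1$, and so $\kappa<\infty$.

Condition (10) directly confines $\{\Psi\le E\}$ only to a ball of doubly exponential radius. The proof describes each point of this set, up to distance one, by a word of length $O(E)$. Step 2 is a one-dimensional relative of the linear bound for well-separated pair decompositions [18].

*Proof.* Applying (10) on disjoint windows shows that the sum in (4) is at least $c_0\lfloor\log_{M+1}T\rfloor$. Hence there is a power of two $T=e^{O(E)}$ such that $|A_u^{-T}d|<1/2$ whenever $\Psi(d)\le E$. For such $d$, put $d_t=A_u^{t-T}d$, $0\le t\le T$.

If two such points satisfy $|d-d'|\ge1$, there is a first time $t\in[1,T]$ with $|d_t-d_t'|\ge1$. We say that they *split* at $t$. At that time, $d_t-d_t'\in\mathcal S$.

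*Step 1: marks.* The *marks* of $d$ are:

- the times $t<T$ at which $\big\lfloor(4/c_0)\sum_{k=0}^t\psi(d_k)\big\rfloor$ increases;
- the time $T$, and the times $T+2^i$ with $1\le2^i\le16MT$.

There are $O(E)$ marks. On an interval in $[0,T)$ without marks, the sum of $\psi(d_k)$ is less than $c_0/4$. We claim:

(∗) If $d,d'$ split at $t$ and $1\le j\le8MT$, then $[t+j,t+Mj]$ contains a mark of $d$ or of $d'$.

If $t+Mj<T$, this follows from (10) and $\psi(d_k-d_k')\le2\psi(d_k)+2\psi(d_k')$. Otherwise the interval contains $T$, or it contains $[T+u,T+2u]$ with $u=t+j-T\in[1,j]$. In both cases it contains a mark of the second kind.

*Step 2: few intervals are busy.* To a dyadic integer interval $I=(r-l,r]\subset(0,T]$, attach the two windows
$$[r+l,\ r+2Ml]\qquad\text{and}\qquad[r+4Ml,\ r+8M^2l].$$
For every $t\in I$, each window contains an interval of the form in (∗): take $j=r+l-t$ or $j=r+4Ml-t$. Call $I$ *busy* for $d$ if both windows contain marks of $d$.

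Let $D=8M^2$, and let $h_1,h_2,\dots$ be the lengths of the gaps between consecutive marks. If $I$ is busy, then $[r,r+Dl]$ contains whole gaps of total length at least $l$, each of length at most $Dl$. For fixed $l$, a gap is used in this way by at most $D+1$ intervals. Summing over powers of two $l$, the number of busy intervals is at most
$$(D+1)\sum_l\frac1l\sum_{i:\,h_i\le Dl}h_i=(D+1)\sum_ih_i\sum_{l\ge h_i/D}\frac1l\le2D(D+1)\cdot\#\{\text{marks}\}.$$
This is $O(E)$.

*Step 3: encoding.* Color $\mathcal U$ with finitely many colors so that two points whose difference lies in $\mathcal S$ have different colors. A periodic coloring of small cubes, with a large period, does this.

Traverse the dyadic tree of $(0,T]$ depth first, writing one letter at each visited interval.

- If the interval is not busy, write which of its two windows is the first without a mark, and do not descend.
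- If it is busy and has length greater than one, write "busy" and visit both children.
- If it is a busy singleton $\{t\}$, write the color of $d_t$.

By Step 2, the word has length $O(E)$ over a fixed alphabet. It also determines the visited tree.

Suppose $d,d'$ have the same word and split at $t$. Consider the leaf containing $t$. If it is a busy singleton, then $d_t$ and $d_t'$ have the same color, which is impossible. Otherwise one of its windows contains no mark of either point, contradicting (∗).

Points with the same word are therefore less than one apart. There are $e^{O(E)}$ words, which proves the theorem. ∎

## V. Phase Sensing

Let $C\in\mathbb R^{p\times n}$ and
$$g(x)=\big(e^{2\pi i(Cx)_1},\dots,e^{2\pi i(Cx)_p}\big). \tag{11}$$
This is the in-phase and quadrature measurement of $p$ carriers. It is band-limited, and
$$16\operatorname{dist}(Cd)^2\le\psi(d)\le4\pi^2\operatorname{dist}(Cd)^2 .$$
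If $(A,C)$ is not detectable, then $\Psi$ vanishes on a line and stabilization is impossible. Throughout this section, $G$ is arbitrary.

### A. An Arithmetic Detectability Test

**Definition 2.** An *integral mode* is a pair $(\beta,q)$, where $\beta$ is an algebraic integer with $|\beta|>1$ and $0\ne q\in\mathbb Q(\beta)^p$, such that
$$\tau q\in C\ker(\tau\beta\,I-A)$$
for every embedding $\tau:\mathbb Q(\beta)\to\mathbb C$ with $|\tau\beta|>1$.

The identity embedding shows that $\beta$ is an eigenvalue of $A$. The condition on $q$ is linear over $\mathbb Q$, so for algebraic matrices it can be checked by linear algebra.

**Theorem 4 (Arithmetic test).** Let $A$ and $C$ have algebraic entries, with $(A,C)$ detectable.

(a) If there is no integral mode, the system is stabilizable in probability at small noise.

(b) If there is an integral mode, it is not stabilizable in any moment at any noise level.

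(c) If there is an integral mode whose $\beta$ has no conjugate on the unit circle, it is not stabilizable in probability at any noise level.

*Proof.* (a) By Theorem 3 and Corollary 2, it suffices to prove (10). The argument extends the scalar estimates of [11], [12].

Choose $P\in\mathbb Z[X]$, of degree $m$, divisible by the characteristic polynomial of $A_u$. Let $F$ be its rational block companion matrix, with blocks of size $p$. On the complexification of $\mathcal U$, define
$$Ov=(Cv,CAv,\dots,CA^{m-1}v).$$
Then $O$ is injective by detectability, and $FO=OA_u$. Its range $\mathcal V$ is $F$-invariant and is the kernel of a matrix $R$ with algebraic entries.

Suppose that $d\in\mathcal S$ and $\operatorname{dist}(CA^td)<\epsilon$ for all $j\le t\le Mj$. We show that this produces an integral mode when $\epsilon$ is small and $M$ is large, both independently of $d$ and $j$. All constants below are independent of $d$, $j$ and $M$.

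Let $k_t$ be the integer vector nearest to $CA^td$, and put $\mathbf k_t=(k_t,\dots,k_{t+m-1})$. Applying the recurrence given by $P$ to $(k_t)$ yields integer vectors of norm $O(\epsilon)$, which must vanish. With $J=(M-1)j-m$, we obtain
$$\mathbf k_{j+J}=F^J\mathbf k_j,\qquad |\mathbf k_j|\le e^{cj},\qquad |\mathbf k_t-OA^td|\le\sqrt m\,\epsilon\quad(j\le t\le j+J).$$

The vector $OA^jd$ lies in the unstable subspace of $F$ and has norm bounded below. For small $\epsilon$, there is therefore an eigenvalue $\beta$ of $F$, with $|\beta|>1$, whose spectral projection $\Pi_\beta$ does not annihilate $\mathbf k_j$. Take the largest $i$ such that
$$b:=\Lambda\mathbf k_j\ne0,\qquad\text{where }\Lambda=(F-\beta I)^i\Pi_\beta .$$
The matrix $\Lambda$ is a polynomial in $F$ over $\mathbb Q(\beta)$, drawn from a fixed finite list. Since $Fb=\beta b$, we have $b=(q,\beta q,\dots,\beta^{m-1}q)$ with $0\neq q\in\mathbb Q(\beta)^p$. Also,
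$$\beta^Jb=\Lambda\mathbf k_{j+J}. \tag{12}$$

*The number $\beta$ is an algebraic integer.* Choose a fixed positive integer $Q$ such that $Q\Lambda$ has algebraic integer entries, and let $z$ be a nonzero coordinate of $Qb$. By (12), both $z$ and $\beta^Jz$ are algebraic integers. If $\beta$ had negative valuation at a prime ideal, the $J$th power of that ideal would divide $z$. The absolute value of the norm of $z$ would be at least $2^J$. But it is at most $e^{cj}$, a contradiction for large $M$.

*The embedding condition holds.* Let $|\tau\beta|>1$. The matrix $\tau\Lambda$ preserves $\mathcal V$, and $\mathbf k_{j+J}$ lies within bounded distance of $\mathcal V$. Applying $\tau$ to (12) gives
$$|R(\tau\Lambda)\mathbf k_j|=|R\,\tau b|\le c|\tau\beta|^{-J}.$$
By Liouville's inequality, a fixed algebraic linear form, evaluated at an integer vector of norm at most $e^{cj}$, is either zero or has modulus at least $e^{-c'j}$. For large $M$, it follows that $R\,\tau b=0$.

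Thus $\tau b=Ov$ for some $v$. Injectivity of $O$ gives $Av=(\tau\beta)v$, and the first block gives $\tau q=Cv$. So $(\beta,q)$ is an integral mode. If none exists, (10) holds with $c_0=16\epsilon^2$.

(b), (c) We use the classical trace construction [10]. Scale $q$ so that its entries are algebraic integers. For $|\tau\beta|>1$, let $v_\tau$ be the eigenvector for $\tau\beta$ with $Cv_\tau=\tau q$. It is unique by detectability. Hence $d=\sum v_\tau$ is real, and it is nonzero because the eigenvalues $\tau\beta$ are distinct. The trace of $\beta^tq$ is an integer vector for $t\ge0$, so
$$\operatorname{dist}(CA^td)\le\sum_{|\tau\beta|\le1}|\tau\beta|^t\,|\tau q|. \tag{13}$$
In case (c), the right side decays exponentially. Then $\Psi(A^Td)$ stays bounded as $T\to\infty$, so $\omega=\infty$.

For (b), Dirichlet's theorem gives, for each $\epsilon>0$, an integer $k\ge1$ with $|(\tau\beta)^k-1|\le\epsilon$ for all conjugates on the unit circle. Replace $q$ by $(\beta^k-1)q$ and form the corresponding $d$. By (13),
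$$\limsup_T\Psi(A^Td)/T\le c\epsilon^2 .$$
Since $|A^Td|\ge\varrho^{-T}|d|$ and $\epsilon$ is arbitrary, $\delta=0$. Theorem 1 now gives both claims. ∎

**Corollary 3 (Rational systems).** Let $A$ and $C$ be rational. The system with sensor (11) is stabilizable in probability at small noise if and only if $(A,C)$ is detectable and no unstable eigenvalue of $A$ is an algebraic integer. Otherwise it is not stabilizable in probability at any noise level.

*Proof.* Assume detectability. If no unstable eigenvalue is an algebraic integer, apply Theorem 4(a). If $\beta$ is such an eigenvalue, choose an eigenvector $v\in\mathbb Q(\beta)^n$. Then $(\beta,Cv)$ is an integral mode, since $\tau v$ is an eigenvector for $\tau\beta$. All conjugates of $\beta$ are eigenvalues of $A$, so none lies on the unit circle. Apply Theorem 4(c). ∎

A second carrier removes the obstruction. Measure the phases of both $Cx$ and $\gamma Cx$. An integral mode would force $\gamma\in\mathbb Q(\beta)$, so for an algebraic detectable pair, Theorem 4(a) applies to every real algebraic $\gamma$ outside these fields. For example, carriers $1$ and $\sqrt2$ suffice for the pole $2$. Generic ratios give more.

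**Proposition 2 (Two carriers).** Let $(A,C)$ be any real detectable pair. For all $\gamma>0$ outside a set of Hausdorff dimension zero, and for each $\eta$, the phases of $Cx$ and $\gamma Cx$ permit $\eta$th-moment stabilization at small noise.

*Proof.* See Appendix A. ∎

**Remark 1 (Directed information).** Let $G=0$ and let $x_0$ be bounded. The unit cube containing $A_u^N\Pi_ux_0$ has entropy at most $NR_{\exp}+O(1)$. Two initial states giving the same cube produce observation laws at bounded Kullback–Leibler divergence. Hence $I(x_0;y^{N-1})\le NR_{\exp}+O(1)$ for every sensor considered here, and the sufficient condition of [1] is never met.

Now take $A=2$, $C=1$ and scalar $G\ne0$. Conditioning on $x_{t-1}$ gives, for $t\ge1$,
$$I(x_t;y_t\mid y^{t-1})\ge I\big(w_0;\,g(\sigma Gw_0)+\sigma v_0\big).$$
By lower semicontinuity, the limit inferior of the right side as $\sigma\to0$ is at least $\frac12\log(1+4\pi^2G^2)$. The information rate can thus be arbitrarily large, yet Corollary 3 excludes stabilization.

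### B. Scalar Plants and Bernoulli Convolutions

Let $A=a>1$ and $C=1$. Let $\nu_{a,\vartheta}$ be the law of $\sum_{k\ge1}b_ka^{-k}$, where the $b_k$ are independent Bernoulli variables of mean $\vartheta\in(0,1)$. Its Fourier transform satisfies
$$|\hat\nu_{a,\vartheta}(d)|^2=\prod_{k\ge1}\big(1-\vartheta(1-\vartheta)\psi(a^{-k}d)\big)\le e^{-\vartheta(1-\vartheta)\Psi(d)}. \tag{14}$$
For $\vartheta\ne1/2$, the product is also at least $e^{-c\Psi(d)}$, because $\psi\le4$. Thus $\delta>0$ if and only if $\hat\nu_{a,1/3}$ has power decay.

**Corollary 4 (One pole and one phase).**

(a) If $a$ is algebraic and neither Pisot nor Salem, the system is stabilizable in probability at small noise.

(b) If $a$ is Pisot, or Salem of degree four, it is not stabilizable in probability at any noise level.

(c) If $a$ is Salem, it is not stabilizable in any moment at any noise level.

(d) For $a$ outside a set of Hausdorff dimension zero, it is stabilizable in each moment at small noise.

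*Proof.* An integral mode exists exactly when $a$ is Pisot or Salem. Theorem 4 gives (a), (c) and the Pisot case of (b). Appendix B treats degree four. The Erdős–Kahane theorem states that $\hat\nu_{a,1/3}$ has power decay for $a$ outside a set of Hausdorff dimension zero [9], [19]. With Corollary 2, this gives (d). ∎

**Corollary 5 (Convolution powers).** Let $a>1$ be algebraic and neither Pisot nor Salem. For each $\vartheta\in(0,1)$, some power of $\hat\nu_{a,\vartheta}$ is integrable. The corresponding convolution power of $\nu_{a,\vartheta}$ has a continuous density.

*Proof.* The proof of Theorem 4(a) gives $\kappa<\infty$. Apply (14) and Fourier inversion. ∎

Ratios $1/a$ with this integrability property for a biased coin are called Peres–Solomyak numbers [20]. Almost every ratio has it, but Lindner and Sato [21] recorded that no explicit example was known, and we know of none given since. Corollary 5 includes every noninteger rational $a>1$.

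## VI. Conclusion

For a hyperbolic plant with a Lipschitz translation-invariant sensor in Gaussian noise, the nonlinear Gramian $\Psi$ governs stabilization. Without process noise, it gives the exact critical level for boundedness in probability. With process noise and a band-limited sensor, it decides whether any positive noise level is tolerable. For phase sensing with rational matrices, the decision for boundedness in probability depends on detectability and on whether an unstable pole is an algebraic integer.

Several cases remain open here. We have not treated poles on the unit circle or the boundary $\sigma=1/(2\omega)$, and the moment threshold is located only within a factor of two. For one phase, stabilization in probability is undecided for Salem poles of degree at least six and for an exceptional set of transcendental poles. Mean-square stabilization of the particular plant $a=3/2$ at small noise is equivalent to power decay of $\hat\nu_{3/2,1/3}$, which we do not prove.

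## Appendix A: Proof of Proposition 2

We use the Erdős–Kahane counting method [9]. Fix $b>1$ and restrict to $\gamma\in[1/b,b]$. For $d\in\mathcal U$ with $|d|\le b\|A_u\|$, let $k_t$ be an integer vector nearest to $CA^td$.

By the Cayley–Hamilton theorem, $k_t$ differs from a fixed linear combination of its $n_u$ predecessors by at most
$$c\max_{t-n_u\le i\le t}\operatorname{dist}(CA^id).$$
Given its predecessors, $k_t$ therefore has boundedly many possible values. It has only one if all these distances are below a suitable constant $\epsilon_0$.

Let $X_T$ consist of those $d$ for which the distance is at least $\epsilon_0$ at no more than $\epsilon T$ times $t<T$. Choose these times, and then the undetermined values. This shows that $X_T$ produces at most $ce^{h(\epsilon)T}$ sequences $(k_t)_{t<T}$, where $h(\epsilon)\to0$ as $\epsilon\to0$.

By detectability, the last $n_u$ terms determine $A_u^{T-n_u}d$ up to a bounded error. They therefore determine $d$ up to $O(\varrho^T)$.

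Suppose $\delta=0$ for the ratio $\gamma$. By (4), for infinitely many $T$ there is $d\in\mathcal S$ with both $d$ and $\gamma d$ in $X_T$. Then $\gamma=|\gamma d|/|d|$ lies in one of $ce^{2h(\epsilon)T}$ intervals of length $O(\varrho^T)$. The set of such ratios has Hausdorff dimension at most $2h(\epsilon)/\log(1/\varrho)$. Let $\epsilon\to0$ and $b\to\infty$, and apply Corollary 2. ∎

## Appendix B: Salem Poles of Degree Four

We show that (9) fails. The conjugates of $a$ are $a,a^{-1},\zeta,\bar\zeta$, with $|\zeta|=1$. For positive integers $k,m,n_0,n_1,\dots$ to be chosen, define
$$\lambda_0=(1-a^{-m})^k,\quad N_0=km,\qquad \lambda_{i+1}=\lambda_i(1-a^{-n_i}),\quad N_{i+1}=N_i+n_i .$$
Let $\epsilon_i$ be an upper bound for the modulus of the image of $\lambda_i$ under $a\mapsto\zeta$. Since $a$ is a unit, $\lambda_ia^t$ has integer trace for every $t\in\mathbb Z$. Hence
$$\operatorname{dist}(\lambda_ia^t)\le\min\{a^t,\ a^{N_i-t}+2\epsilon_i\}. \tag{15}$$

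We maintain $N_i\le\epsilon_i^{-3/4}$. To start, choose $m$ with $|1-\zeta^m|\le1/2$, take $k$ large, and put $\epsilon_0=2^{-k}$. At stage $i$, Dirichlet's theorem gives $1\le r\le\epsilon_i^{-2}$ with $|1-\zeta^r|\le2\pi\epsilon_i^2$.

- If $r\ge N_i$, take $n_i=r$ and $\epsilon_{i+1}=2\pi\epsilon_i^3$.
- Otherwise take for $n_i$ a multiple of $r$ in $[N_i,2N_i]$, and put $\epsilon_{i+1}=4\pi\epsilon_i^{9/4}$.

For small $\epsilon_0$, both cases give
$$n_i\ge N_i,\qquad N_{i+1}\le\min\{2\epsilon_i^{-2},\ \epsilon_{i+1}^{-3/4}\},\qquad \epsilon_{i+1}\le\epsilon_i^{2.2}.$$
The $n_i$ grow at least geometrically, so the $\lambda_i$ are bounded away from zero.

Let $E_i=\sum_{0\le t<N_i}\operatorname{dist}(\lambda_ia^t)^2$. In the identity $\lambda_{i+1}a^t=\lambda_ia^t-\lambda_ia^{t-n_i}$, the two terms contribute $E_i$ each on the disjoint intervals $[0,N_i)$ and $[n_i,N_{i+1})$. By (15), their remaining distances on $[0,N_{i+1})$ have bounded $\ell^2$ norm. Thus
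$$\sqrt{E_{i+1}}\le\sqrt{2E_i}+c,$$
and so $E_i=O(2^i)$.

Put $d_i=\lambda_ia^{\lceil\epsilon_i^{-2}\rceil}$. By (15), $\Psi(d_i)=O(2^i)$, whereas $\log\log d_i\ge c(2.2)^i$ for large $i$. Proposition 1 gives $\kappa=\infty$, and Theorem 1 excludes stabilization in probability. ∎

## References

[1] M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin, "How much sensing information is needed to control an unstable linear system?" arXiv:2606.31396, 2026.

[2] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[4] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

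[5] A. Sahai, "Anytime coding on the infinite bandwidth AWGN channel: A sequential semi-orthogonal optimal code," arXiv:cs/0610151.

[6] S. W. P. Kim and A. Lamacraft, "The planted directed polymer: Inferring a random walk from noisy images," arXiv:2404.07263.

[7] F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca, "Measurement-induced phase transition in state estimation of chaotic systems and the directed polymer," arXiv:2501.00547.

[8] S. P. Lalley, "Beneath the noise, chaos," *Ann. Statist.*, vol. 27, 1999.

[9] Y. Peres, W. Schlag, and B. Solomyak, "Sixty years of Bernoulli convolutions," in *Fractal Geometry and Stochastics II*. Birkhäuser, 2000.

[10] R. Salem, *Algebraic Numbers and Fourier Analysis*. Heath, 1963.

[11] R. Kershner, "On singular Fourier–Stieltjes transforms," *Amer. J. Math.*, vol. 58, 1936.

[12] A. I. Bufetov and B. Solomyak, "On the modulus of continuity for spectral measures in substitution dynamics," *Adv. Math.*, vol. 260, 2014.

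[13] J. von Neumann and I. J. Schoenberg, "Fourier integrals and metric geometry," *Trans. Amer. Math. Soc.*, vol. 50, 1941.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[15] C. Dombry and Z. Kabluchko, "Ergodic decompositions of stationary max-stable processes in terms of their spectral functions," *Stochastic Process. Appl.*, vol. 127, 2017.

[16] J. Ziv and M. Zakai, "Some lower bounds on signal parameter estimation," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[17] S. Chatterjee, "A new perspective on least squares under convex constraint," *Ann. Statist.*, vol. 42, 2014.

[18] P. B. Callahan and S. R. Kosaraju, "A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields," *J. ACM*, vol. 42, 1995.

[19] P. Shmerkin, "On the exceptional set for absolute continuity of Bernoulli convolutions," *Geom. Funct. Anal.*, vol. 24, 2014.

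[20] T. Watanabe, "Absolute continuity of some semi-selfdecomposable distributions and self-similar measures," *Probab. Theory Related Fields*, vol. 117, 2000.

[21] A. Lindner and K. Sato, "Continuity properties and infinite divisibility of stationary distributions of some generalized Ornstein–Uhlenbeck processes," *Ann. Probab.*, vol. 37, 2009.
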